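# Balancing Geofenced Unicycles on All Regular Graphs with a Fixed Odd Coupling Requires a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Jain use a Möbius transformation to steer unicycles to a circular orbit inside a non-concentric boundary. They state that repulsive sinusoidal coupling balances the transformed headings on every connected circulant graph. We study how much balancing their controller can guarantee when the sine is replaced by another odd pairwise coupling $F$, fixed independently of the graph. We assume that $F$ is nonzero, is $C^1$ away from zero phase difference, and satisfies $\liminf_{x\downarrow0}F(x)\ge0$. Let $Q(F)$ be the supremum of the modulus of the order parameter over stable patterns on connected regular graphs of any size and degree. We show that $Q(F)$ is within a factor $30$ of a weighted uniform distance from $\cot(x/2)$ to the multiples of $F$. Hence every bounded coupling in this class has $Q(F)\ge1/30$, and only the logarithmic barrier coupling $\cot(x/2)$, up to scale, has $Q(F)=0$. The constant $1/30$ cannot be raised to $0.08$, and $Q(\sin)=1/3$ exactly. Every everywhere-$C^1$ coupling also fails to balance on some connected circulant graph, although we obtain no uniform constant there. For the sine, we give an explicit circulant counterexample with $18$ agents.

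## I. Introduction

### A. Motivation and Background

Vehicles patrolling a circle are called balanced when their unit heading vectors sum to zero. Singh and Jain [1] consider this task inside a geofence that is not concentric with the orbit. They make the two circles concentric by a Möbius transformation, use logarithmic barriers for position and speed, and couple the transformed headings through a sine. Their Theorem 1(b) asserts balancing on connected circulant graphs, and their simulations indicate that it can fail on other graphs.

This suggests looking for a better coupling, for example one with higher harmonics or with strong but bounded short-range repulsion. One might expect such couplings to make the worst-case imbalance arbitrarily small, at least when all agents have equally many neighbors. We prove that they cannot. The logarithmic barrier that [1] applies to position and speed is also necessary for phase.

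### B. Related Work

Sinusoidal balancing laws were developed for complete graphs in [2], for rings in [3], and for circulant graphs in [4]; see also [5]. The circulant results establish local stability of particular balanced patterns and do not exclude other stable patterns. The distinction between local anti-consensus and balancing is discussed in [6]. Balancing on general graphs is possible when agents exchange auxiliary variables [7]. For synchronization, the coupling can instead be reshaped using a bound on the number of agents [8].

Logarithmic repulsion in the geodesic distance was used for formation control in [9]. For the chordal distance and the complete graph, it is classical that critical points of the logarithmic energy have zero centroid [10], [11]. Our general upper bound is a short extension of that identity. The main new result is the converse. We know of no earlier lower bound on imbalance that is uniform over coupling functions.

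### C. Methodology

We place phases on a fine regular polygon and modulate the edge weights sinusoidally. Equilibrium, imbalance and a sufficient condition for stability are then linear in the weights. If no such pattern is noticeably unbalanced, linear programming duality produces a positive definite function that controls both the rise and the fall of $F$. Positive definiteness then prevents $F$ from rising from a finite value and afterwards following the cotangent.

Two ingredients of this argument are classical: the passage from negative definite to positive definite functions, going back to Schoenberg [12], and Wiener's triangle-function inequality [13]. We convert weighted graphs to simple graphs using random shift sets, a device also used for Kuramoto networks in [14].

### D. Main Contributions

The results concern the couplings of Definition 1 and hold for all positive gains and every non-touching circular boundary.

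1. Theorem 1 determines the worst-case imbalance of each coupling on regular graphs within an absolute factor. It gives the lower bound $1/30$ for all bounded couplings and the uniqueness of the cotangent.
2. Theorem 2 gives the exact value $1/3$ for the sine and constructs trigonometric polynomials with values below $0.08$.
3. Theorem 3 shows that no smooth coupling balances on all connected circulant graphs. Example 1 refutes [1, Theorem 1(b)] explicitly.

## II. Preliminaries

### A. Notations and Graph Theory

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $y_\pm=\max\{\pm y,0\}$ and $\langle z,w\rangle=\Re(\bar zw)$. Graphs are finite, simple and undirected, with $N\ge2$ vertices, edge set $\mathbb E$ and neighbor sets $\mathcal N_k$. A graph is regular if all degrees are equal. It is circulant if its vertices can be labeled by $\mathbb Z_N$ so that adjacency depends only on differences of labels. Circulant graphs are regular.

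### B. A Review of the Möbius-Based Design

Let the orbit be $|r|=1$ and the boundary be $|r-\lambda|=\mu$, where $\lambda\ne0$ is real and $\mu>1+|\lambda|$. For a suitable real $\alpha$ with $0<|\alpha|<1$, the map $\rho=\alpha(r+\alpha)/(1+\alpha r)$ sends both circles to circles centered at $0$. As shown in [1], the transformed agents are again unicycles:

$$\dot\rho_k=s_ke^{i\gamma_k},\qquad \dot s_k=\nu_k,\qquad \dot\gamma_k=\Omega_k .$$

Here $\gamma_k$ is the physical heading plus the Möbius phase shift, and the physical inputs are recovered from $\nu_k,\Omega_k$. With $\sigma=|\alpha|$ and a desired speed $s_d>0$, the errors are $\mathcal E_k=\rho_k+i\sigma e^{i\gamma_k}$ and $\tilde s_k=s_k-s_d$. They are constrained by $|\mathcal E_k|<\delta_T$ and $|\tilde s_k|<\delta_S$, for positive margins $\delta_T,\delta_S$. Balancing means that the order parameter

$$q=\frac1N\sum_ke^{i\gamma_k}$$

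vanishes.

## III. System Description, Stable Patterns and Problem Formulation

### A. Closed-Loop Model

**Definition 1.** A *coupling* is an odd $2\pi$-periodic function $F$ that is $C^1$ and not identically zero on $(0,2\pi)$ and satisfies $\liminf_{x\downarrow0}F(x)\ge0$. It is *smooth* if it is $C^1$ on $\mathbb R$.

The condition at $0$ is automatic for continuous $F$, and it permits repulsive jumps and poles. Since $F(\pi)=0$, every coupling has $F'<0$ on some subinterval of $(0,\pi)$.

For gains $\kappa_1,\kappa_2,\mathcal K>0$, put $\beta_k=\kappa_1\langle\rho_k,e^{i\gamma_k}\rangle/(\delta_T^2-|\mathcal E_k|^2)$ and consider

$$\nu_k=-(\delta_S^2-\tilde s_k^2)(\beta_k+\kappa_2\tilde s_k),\qquad 
\sigma\Omega_k=s_d+\beta_k+\frac{\mathcal K}{\sigma}\sum_{j\in\mathcal N_k}F(\gamma_k-\gamma_j).\tag{1}$$

The choice $F=\sin$ is the balancing controller of [1].

Let $V$ be even and periodic with $V'=-F$, and set

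$$W(\theta)=\sum_{\{j,k\}\in\mathbb E}V(\theta_k-\theta_j).$$

Introduce $\theta_k=\gamma_k-s_dt/\sigma$, $\xi_k=\mathcal E_ke^{-i\gamma_k}$ and $\eta_k=\beta_k-(\mathcal K/\sigma)\partial_kW$. Then $\beta_k=\kappa_1\Re\xi_k/(\delta_T^2-|\xi_k|^2)$, and the closed loop is the autonomous system

$$\dot\xi_k=\tilde s_k-\eta_k-i\,\frac{s_d+\eta_k}{\sigma}\,\xi_k,\qquad \dot{\tilde s}_k=\nu_k,\qquad \dot\theta_k=\frac{\eta_k}{\sigma}.\tag{2}$$

The modulus $|q|$ is the same for $\theta$ and $\gamma$. If $F$ is not smooth, we consider only states in which neighbors have distinct phases.

### B. Characterization of Stable Patterns

The Hessian $H$ of $W$ is given by

$$u^\top Hu=-\sum_{\{j,k\}\in\mathbb E}F'(\theta_k-\theta_j)(u_k-u_j)^2 .$$

**Definition 2.** A critical point $\theta$ of $W$ is a *stable pattern* if $H\succeq0$ and $\theta$ lies on a $C^1$ manifold of critical points of dimension $\dim\ker H$.

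Since $W$ is rotation invariant, this holds whenever $H$ is positive definite on $\mathbf 1^\perp$.

**Lemma 1.** *For all positive gains, the following hold.*

*(a) If $\theta$ is a stable pattern, then $(0,0,\theta)$ is a Lyapunov stable equilibrium of (2). Every solution starting nearby converges exponentially to a nearby equilibrium.*

*(b) Suppose $W$ is constant on a compact set $Z$ and strictly larger at all other points of a neighborhood of $Z$. Then $\{0\}\times\{0\}\times Z$ is Lyapunov stable.*

*Proof.* We use the composite Lyapunov function of [1], with $W$ as its phase potential:

$$\mathcal V=-\frac{\kappa_1}2\sum_k\ln\Big(1-\frac{|\xi_k|^2}{\delta_T^2}\Big)-\frac12\sum_k\ln\Big(1-\frac{\tilde s_k^2}{\delta_S^2}\Big)+\mathcal KW .$$

Along (2), $\dot{\mathcal V}=-\|\eta\|^2-\kappa_2\|\tilde s\|^2$. This proves (b).

For (a), linearize (2) and let $u$ be the phase perturbation. The linearization annihilates $\{0\}\times\{0\}\times\ker H$. On the quotient by this space, the form

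$$\frac{\kappa_1\|\xi\|^2}{2\delta_T^2}+\frac{\|\tilde s\|^2}{2\delta_S^2}+\frac{\mathcal K}2u^\top Hu$$

is positive definite. Its derivative is $-\|\eta\|^2-\kappa_2\|\tilde s\|^2$, with $\eta$ linearized.

If this derivative vanishes along a solution, then $\Re\xi\equiv0$ and $\dot\xi=-i(s_d/\sigma)\xi$. Hence $\xi\equiv0$ and $Hu=0$. By LaSalle's principle the quotient system is Hurwitz, and Lemma 4 in the Appendix applies. ∎

### C. Problem Description

**Problem 1.** Determine the worst-case imbalance

$$Q(F)=\sup\{|q(\theta)|:\ \theta\text{ is a stable pattern on a connected regular graph}\}.$$

Positive rescaling of $F$ does not change its stable patterns. Tuning the gains in (1) to the graph therefore cannot reduce $Q(F)$.

The answer will be expressed through

$$R_\tau(x)=\cos\frac x2-\tau F(x)\sin\frac x2,\qquad D(F)=\inf_{\tau\in\mathbb R}\ \sup_{0<x<\pi}|R_\tau(x)|\in[0,1].$$

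Thus $D(F)$ is the uniform distance, with weight $\sin(x/2)$, from $\cot(x/2)$ to the multiples of $F$.

## IV. Construction of Unbalanced Patterns

### A. From Weighted Graphs to Regular Graphs

**Lemma 2.** *Let $w_{ab}=w_{ba}\ge0$ and $w_{aa}=0$ be weights on at least two vertices, and let $d_a=\sum_bw_{ab}$. Suppose $\sum_{a<b}w_{ab}V(\phi_a-\phi_b)$ is $C^2$ near a critical point $\phi$, with Hessian $H^w$ positive definite on $\mathbf 1^\perp$. Then*

$$Q(F)\ge\frac{\big|\sum_ad_ae^{i\phi_a}\big|}{\sum_ad_a}.$$

*Proof.* By the implicit function theorem, the hypotheses persist under small changes of the positive weights, and $\phi$ moves continuously. We may therefore assume that the weights are rational, and then that they are integers.

Let $n$ be a large multiple of all products $d_ad_b$. For $a<b$, choose $S_{ab}\subset\mathbb Z_n$ of size $nw_{ab}/(d_ad_b)$ whose nontrivial Fourier sums are all $O(\sqrt{n\log n})$. A uniformly random set of this size works with high probability, by Hoeffding's inequality for sampling without replacement [15] and a union bound.

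Let class $a$ consist of the vertices $(a,l,x)$ with $1\le l\le d_a$ and $x\in\mathbb Z_n$, and give them all the phase $\phi_a$. For $a<b$, join $(a,l,x)$ to $(b,l',y)$ when $y-x\in S_{ab}$. Each vertex of class $a$ has $nw_{ab}/d_a$ neighbors in class $b$. The graph is thus $n$-regular, the phases form a critical point, and $|q|$ has the stated value.

The Hessian preserves the space of class-constant vectors and its orthogonal complement. On the first space its quadratic form is $n^2$ times that of $H^w$. On the second, its off-diagonal part has norm $o(n)$, while its diagonal entries are $nH^w_{aa}/d_a>0$. For large $n$ it is therefore positive definite on $\mathbf 1^\perp$. This also shows that the graph is connected. ∎

### B. Modulated Rings and Their Dual

**Lemma 3.** *Let $F$ be a coupling and $Q=Q(F)$. There is $\tau\in\mathbb R$ with the following properties.*

*(a) $F$ is strictly increasing on every subinterval of $(0,\pi)$ on which $|R_\tau|>2Q$.*

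*(b) For each $\varepsilon>0$ there is an even, nonnegative $P\in L^\infty(\mathbb T)$ with nonnegative Fourier coefficients such that, almost everywhere on $(0,\pi)$,*

$$(F')_-\le\big(Q+\varepsilon(F')_-\big)P,\qquad (|R_\tau|-2Q)P\le4(F')_+ .\tag{3}$$

*Proof.* Let $X_p=\frac{2\pi}p\mathbb Z\cap(0,\pi)$. Take $p$ so large that $F'<0$ at two consecutive points $x_0,x_1$ of $X_p$. Put $h_t=-F'-|t|\,|F'|$. Consider the following linear program in probability vectors $(\ell_{x,t})$, indexed by $x\in X_p$ and $t\in\{-1,0,1\}$:

$$\begin{aligned}
\text{maximize}\quad&J=\tfrac12\sum\ell_{x,t}\,t\cos(x/2)\\
\text{subject to}\quad&\sum\ell_{x,t}\,tF(x)\sin(x/2)=0,\\
&\sum\ell_{x,t}\,h_t(x)(1-\cos mx)\ge0,\qquad 1\le m<p .
\end{aligned}\tag{4}$$

*Step 1: the value of (4) is at most $Q$.* The vector with $\ell_{x_0,0}=\ell_{x_1,0}=1/2$ is feasible and makes all $p-1$ inequalities strict. By mixing with it, we need only consider feasible vectors for which they are strict.

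Place a vertex at each phase $\phi\in\frac{2\pi}p\mathbb Z_p$. For $x\in X_p$, give the edge $\{\phi,\phi+x\}$ the nonnegative weight

$$\sum_t\ell_{x,t}\big(1+t\cos(\phi+x/2)\big).$$

The negative gradient of the weighted potential at the vertex $\phi$ is

$$\sum\ell_{x,t}\,tF(x)\big[\cos(\phi-x/2)-\cos(\phi+x/2)\big]=2\sin\phi\sum\ell_{x,t}\,tF(x)\sin(x/2)=0 .$$

The Hessian form is at least

$$\sum\ell_{x,t}h_t(x)\sum_\phi\big(u(\phi+x)-u(\phi)\big)^2.$$

This form is diagonal in the Fourier basis, and the strict inequalities make it positive definite on $\mathbf 1^\perp$. Finally, $d_\phi=2+4J\cos\phi$, so $\sum d_\phi e^{i\phi}/\sum d_\phi=J$. Lemma 2 gives $J\le Q$.

*Step 2: duality.* Finite-dimensional linear programming duality gives $\tau_p\in\mathbb R$ and $\psi_p(x)=\sum_my_m(1-\cos mx)$, with all $y_m\ge0$, such that

$$\tfrac t2R_{\tau_p}(x)+h_t(x)\psi_p(x)\le Q\qquad\text{for all }x,t.$$

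Taking $t=0$ and $t=\pm1$ yields, on $X_p$,

$$(F')_-\psi_p\le Q,\qquad |R_{\tau_p}|\le2Q+4(F')_+\psi_p .\tag{5}$$

*Step 3: passage to the limit.* There is a nondegenerate compact interval on which $F'<0$ and $F\ne0$. Applying (5) there shows that $\tau_p$ is bounded. Pass to a subsequence with $\tau_p\to\tau$.

On a compact interval where $|R_\tau|>2Q$, (5) forces $F'>0$ at every grid point once $p$ is large. Thus $F'>0$ on a dense subset of that interval, which proves (a).

For (b), put $Y=\sum_m y_m$ and

$$P_p(x)=\frac1{\psi_p(x)+\varepsilon}=\sum_{j\ge0}\frac{\big(\sum_my_m\cos mx\big)^j}{(Y+\varepsilon)^{j+1}} .$$

This is a cosine series with nonnegative coefficients. Its discrete Fourier coefficients on $\frac{2\pi}p\mathbb Z_p$ are therefore nonnegative. Also $0\le P_p\le1/\varepsilon$, and (5) implies (3) on $X_p$ with $P_p,\tau_p$ in place of $P,\tau$.

Extend the grid values of $P_p$ to $\mathbb T$ by nearest-point interpolation, and let $P$ be a weak-* subsequential limit. Evenness, nonnegativity and the signs of the Fourier coefficients pass to the limit. The inequalities (3) do too, because they are affine in $P$, with coefficients converging uniformly on compact subsets of $(0,\pi)$. ∎

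## V. Worst-Case Imbalance on Regular Graphs

### A. General Couplings

**Theorem 1.** *Every coupling satisfies*

$$\min\Big\{\frac1{30},\frac{D(F)}2\Big\}\le Q(F)\le D(F).$$

*Proof of the upper bound.* Let $\theta$ be a critical point on a regular graph. Orient each edge $e$ so that it runs from a phase $\phi_e$ to the phase $\phi_e+x_e$, with $x_e\in[0,\pi]$. Multiplying the equilibrium equation at vertex $k$ by $g(\theta_k)$ and summing gives

$$\sum_eF(x_e)\big[g(\phi_e+x_e)-g(\phi_e)\big]=0\quad\text{for every }g:\mathbb T\to\mathbb C.\tag{6}$$

Let $m_e=e^{i(\phi_e+x_e/2)}$. With $g(\phi)=e^{i\phi}$, (6) reads $\sum_eF(x_e)\sin(x_e/2)m_e=0$. By regularity, for every $\tau$,

$$q=\frac1{|\mathbb E|}\sum_e\cos(x_e/2)\,m_e=\frac1{|\mathbb E|}\sum_eR_\tau(x_e)\,m_e.$$

Hence $|q|\le D(F)$.

*Proof of the lower bound.* Assume $Q=Q(F)<1/30$, and fix $c$ with $2Q<c\le1/15$. Take $\tau$ from Lemma 3 and write $R=R_\tau$. It suffices to prove $|R|\le c$ on $(0,\pi)$, since we can then let $c\downarrow2Q$. Suppose this bound fails.

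*Step 1: an initial interval of increase.* We find $b\in(0,\pi)$ such that $F$ is positive and increasing on $(0,b]$, and

$$R(x)-c\ge(1-c)(1-x/b)\qquad(0<x\le b).\tag{7}$$

Suppose first that $\tau\le0$. Then $\liminf_{x\downarrow0}R\ge1$, while $R(\pi)=0$. Let $b'$ be the first point at which $R=c$. By Lemma 3(a) and Definition 1, $F$ is increasing and positive on $(0,b']$. Hence $R\ge\cos(x/2)$ there, and $b'\ge2\arccos c$. Take $b=2\arccos c$. Concavity of $\cos(x/2)$ gives (7).

Suppose next that $\tau>0$. The functions

$$G_\pm(x)=\frac{\cos(x/2)\pm c}{\sin(x/2)}$$

decrease on $(0,\pi]$, and $|R|\le c$ is equivalent to $G_-\le\tau F\le G_+$.

By Lemma 3(a), $\tau F-G_+$ increases wherever it is positive. It is negative at $\pi$, so it is never positive. Similarly, $\tau F-G_-$ increases wherever it is negative, and it is positive at $\pi$. Since $|R|>c$ somewhere, $\tau F-G_-$ is negative exactly on a nonempty interval $(0,b)$. Consequently

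$$\tau F(b)=G_-(b),\qquad G_-\le\tau F\le G_+\ \text{ on }[b,\pi].\tag{8}$$

On $(0,b]$ the function $F$ is increasing and positive, so

$$R(x)\ge\cos(x/2)-G_-(b)\sin(x/2).$$

The right side decreases from $1$ to $c$ on $[0,b]$. Its second derivative is $-1/4$ times itself, so it is concave there. This gives (7).

*Step 2: the rise of $F$ limits its fall.* The function $(F')_-$ vanishes on $(0,b)$ and is therefore bounded. Choose $\varepsilon>0$ with $Q+\varepsilon\sup(F')_-\le c/2$, and take $P$ from Lemma 3. By (3) and evenness, $(F')_-\le cP/2$ almost everywhere on $\mathbb T$.

Let $\Lambda(x)=(1-|x|/b)_+$ on $[-\pi,\pi]$, extended periodically. By (3) and (7),

$$\int_{\mathbb T}P\Lambda\le\frac8{1-c}\int_0^bF'\le\frac{8F(b)}{1-c}.$$

Both $P$ and $\Lambda$ have nonnegative Fourier coefficients, and those of $\Lambda$ are summable. Their convolution is thus largest at $0$. For every $a\in\mathbb T$ we obtain

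$$\int_{\mathbb T}(F')_-(x)\,\Lambda(x-a)\,dx\le\frac{4c}{1-c}F(b).\tag{9}$$

*Step 3: the initial interval is short.* Integrate (9) over $a$. We have $\int_{\mathbb T}\Lambda=b$, and $\int_{\mathbb T}(F')_-\ge2F(b)$ because $F(\pi)=0$. Therefore

$$b\le\frac{4\pi c}{1-c}\le\frac{2\pi}7 .$$

This excludes $b=2\arccos c$. Hence $\tau>0$, and (8) holds.

*Step 4: the fall required by (8) is too large.* On $[b,5b/2]\subset(0,5\pi/7]$ we have $\sin(x/2)\ge2x/5$. Write $\tau F=G_-+r$. Then $r(b)=0$ and $0\le r(x)\le5c/x$ on this interval. Moreover,

$$-G_-'(x)=\frac{1-c\cos(x/2)}{2\sin^2(x/2)}\ge\frac{2(1-c)}{x^2},\qquad G_-(b)\le(1-c)\cot\frac b2\le\frac{2(1-c)}b .$$

Take $a=3b/2$. Direct integration gives

$$\int_b^{5b/2}\frac{\Lambda(x-a)}{x^2}\,dx=\frac1b\Big(\frac12+\ln\frac9{10}\Big).$$

Integration by parts gives

$$-\int_b^{5b/2}r'(x)\Lambda(x-a)\,dx=\frac1b\int_b^{3b/2}r-\frac1b\int_{3b/2}^{5b/2}r\ge-\frac{5c}b\ln\frac53 .$$

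Multiply (9) by $\tau b$ and insert these estimates:

$$(1-c)\Big(1+2\ln\frac9{10}\Big)\le c\Big(8+5\ln\frac53\Big).$$

Since $1-c\ge14c$, the left side exceeds $11c$. The right side is less than $10.6c$. This contradiction completes the proof. ∎

**Corollary 1.** *Let $F$ be a coupling.*

*(a) If $\liminf_{x\downarrow0}x|F(x)|=0$ or $\limsup_{x\downarrow0}x|F(x)|=\infty$, then $Q(F)\ge1/30$. This includes every bounded coupling.*

*(b) $Q(F)=0$ if and only if $F$ is a positive multiple of $\cot(x/2)$.*

*Proof.* Under either hypothesis in (a), $\sup|R_\tau|\ge1$ for every $\tau$, so $D(F)=1$. For (b), Theorem 1 shows that $Q(F)=0$ exactly when $D(F)=0$. This means that $\cot(x/2)$ is a multiple of $F$, and Definition 1 fixes the sign. ∎

The potential of $\cot(x/2)$ is the logarithmic barrier $-\ln\sin^2(x/2)$. Any smooth saturation of this coupling, however high its level, raises $Q$ from $0$ to at least $1/30$.

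**Remark 1.** The lower bound carries over to the physical headings in mean square. On the orbit, with $\zeta_k=\rho_k/\alpha$,

$$r_k=\frac{\zeta_k-\alpha}{1-\alpha\zeta_k}=-\alpha+(1-\alpha^2)\sum_{m\ge1}\alpha^{m-1}\zeta_k^m,$$

and the physical heading vector is $ir_k$. In a steady motion all $\zeta_k$ rotate at the same constant rate. By Parseval's identity, the mean square of $|N^{-1}\sum_kr_k|$ over a lap is at least $\alpha^2+(1-\alpha^2)^2|q|^2\ge\min\{|q|^2,1/2\}$.

**Remark 2.** It matters that $F$ is fixed before the size of the graph. Given $N_0\ge3$, let $B=N_0^2\cot(\pi/N_0)=\cot(\delta/2)$, with $\delta\in(0,\pi)$. In the spirit of [8], choose a smooth $F$ equal to $Lx$ on $[0,B/L]$, greater than $B$ on $(B/L,\delta)$, and equal to $\cot(x/2)$ on $[\delta,\pi]$.

Consider a critical point with $N\le N_0$. By (6), the sum of $F(x_e)$ over the edge arcs covering an unoccupied phase does not depend on that phase. Evaluating it in the largest gap shows that every $F(x_e)\le B$. If $L>N_0(1+B^2)$, an edge with $x_e\le B/L$ makes a diagonal entry of $H$ negative. Stable patterns therefore use only the cotangent part of $F$, and on regular graphs they are balanced.

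### B. The Sine and Better Smooth Couplings

For $|x|<\pi$ define

$$F_n(x)=n\cos^{2n}\frac x2\int_0^x\sec^{2n}\frac y2\,dy=\sum_{j=0}^{n-1}\binom{n-1}j\frac{2n}{2j+1}\sin^{2j+1}\frac x2\,\cos^{2n-2j-1}\frac x2 .$$

These are odd trigonometric polynomials, and $F_1=\sin$.

**Theorem 2.** *(a) $Q(\sin)=1/3$. (b) $Q(F_n)<0.08$ for all sufficiently large $n$. Consequently,*

$$\frac1{30}\le\inf_{F\text{ bounded}}Q(F)<\frac2{25}.$$

*Proof.* (a) Let $z_k=e^{i\theta_k}$ at a stable pattern on a $d$-regular graph. Equilibrium gives $\sum_{j\in\mathcal N_k}z_j=-d\,a_kz_k$ with real $a_k\le1$. Also $d\,a_k=H_{kk}\ge0$. Summing over $k$ gives $\sum_k(1+a_k)z_k=0$. Hence

$$|q|=\frac1N\Big|\sum_k\big(1-\tfrac23(1+a_k)\big)z_k\Big|\le\frac13 .$$

For the reverse inequality, place $m$ vertices at phase $0$, joined pairwise with weight $1$. Join each of them with weight $m+1$ to one further vertex, labeled $0$, at phase $\pi$. This is a critical point, with Hessian form

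$$(m+1)\sum_{a=1}^m(u_a-u_0)^2-\sum_{1\le a<b\le m}(u_a-u_b)^2\ge\sum_{a=1}^m(u_a-u_0)^2 .$$

The degrees are $d_a=2m$ and $d_0=m(m+1)$. Lemma 2 gives $Q(\sin)\ge(m-1)/(3m+1)$, which tends to $1/3$.

(b) Put $g_n(x)=F_n(x)\tan(x/2)=1-F_n'(x)/n$. With $A=\ln\sec^2(x/2)$, a change of variable gives

$$g_n(x)=n\int_0^Ae^{-n(A-v)}\sqrt{\frac{e^A-1}{e^v-1}}\,dv .$$

The square root lies between $\sqrt{A/v}$ and $e^{(A-v)/2}\sqrt{A/v}$. With $\Phi$ as in Lemma 5 of the Appendix,

$$\Phi(nA)\le g_n(x)\le\frac n{n-1/2}\,\Phi\big((n-1/2)A\big).$$

Thus $0\le g_n\le M:=1.285$ for large $n$, and $g_n\to1$ uniformly on $[\delta,\pi]$ for each $\delta>0$.

Let $c=0.0797$, $f(\phi)=\cos\phi-c$ and $w=\max\{f,f/M\}$. Then

$$\frac M2\int_{\mathbb T}w=(M-1)\big(\sqrt{1-c^2}-c\arccos c\big)-\pi c<0,$$

since the first term is less than $0.2503$ and $\pi c>0.2503$.

Fix $\varepsilon>0$. We claim that for large $n$, all $\phi$ and all $x\in[0,\pi]$,

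$$f(\phi)+f(\phi+x)\le F_n(x)\int_\phi^{\phi+x}w+\big(1-g_n(x)\big)\big(f_+(\phi)+f_+(\phi+x)\big)+\varepsilon.\tag{10}$$

For $x\le\delta$, the right side minus the left side equals

$$\varepsilon+2\big[g_n(x)w(\phi)+(1-g_n(x))f_+(\phi)-f(\phi)\big]+O(\delta),$$

uniformly in $n$. The bracket is nonnegative because $g_n\le M$. Hence (10) holds in this range if $\delta$ is small.

For $x\ge\delta$, the right side of (10) without $\varepsilon$ converges uniformly to

$$\cot\frac x2\int_\phi^{\phi+x}w\ \ge\ \cos\phi+\cos(\phi+x)-cx\cot\frac x2\ \ge\ f(\phi)+f(\phi+x).$$

This proves the claim.

Now rotate a stable pattern so that $q\ge0$, and sum (10) over the oriented edges. The left side sums to $2|\mathbb E|(q-c)$. The function $w$ is the derivative of a periodic function plus a negative constant. By (6) and $F_n(x_e)\ge0$, the integral terms therefore have nonpositive sum. The next terms sum to $-n^{-1}\sum_kf_+(\theta_k)H_{kk}\le0$. Hence $q\le c+\varepsilon/2$, and (b) follows on taking $\varepsilon$ small. ∎

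## VI. Failure of Balancing on Circulant Graphs

### A. Arbitrary Smooth Couplings

The graphs of Lemma 2 need not be circulant. For circulant graphs we use a resonance between two weakly joined rings.

**Theorem 3.** *For every smooth coupling there are a connected circulant graph and $\varepsilon>0$ with the following property. For all positive gains, there is a nonempty open set of initial states from which (1) gives $|q(t)|\ge\varepsilon$ for all $t\ge0$.*

*Proof.* Put

$$h(x)=-F'(x)(2-2\cos x),\qquad f_m=\frac1{2\pi}\int_{\mathbb T}F(y)\sin my\,dy.$$

The open set $\{h>0\}$ is nonempty, and $h(0)=0$.

*Step 1: two resonant twists.* We find $m\ge1$ and $c\in\mathbb T$ such that $a=mc$ and $b=(m+1)c$ satisfy

$$h(a)>0,\qquad h(b)>0,\qquad \frac{f_m}{h(a)}\ne\frac{f_{m+1}}{h(b)}.\tag{11}$$

For fixed $m$ and $b$, the possible values of $a=b-c$ are $m+1$ equally spaced points.

Suppose infinitely many $f_m$ are nonzero. Fix $b$ with $h(b)>0$, and two intervals on which $h$ has disjoint positive ranges. For large $m$ with $f_m\ne0$, both intervals contain a possible value of $a$. At least one of these values satisfies (11).

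Otherwise $F$ is a trigonometric polynomial. Let $m$ be its degree, so that $f_m\ne0=f_{m+1}$. Choose $b$ with $h(b)>0$ such that no possible $a$ is a zero of $h$; this excludes only finitely many $b$. The values of $F'$ at the $m+1$ points sum to zero. One of them is therefore negative, and (11) follows.

Condition (11) is open in $c$. We may thus take a nonzero $c\in\frac{2\pi}p\mathbb Z_p$, close to the original value, with $p$ a large prime. For $y_x=cx+\phi$, define

$$\Psi(\phi)=\frac1p\sum_{x\in\mathbb Z_p}F(y_x)\Big[\frac{e^{imy_x}}{h(a)}-\frac{e^{i(m+1)y_x}}{h(b)}\Big].$$

This is a Riemann sum for $i\big(f_m/h(a)-f_{m+1}/h(b)\big)$, with error tending to zero uniformly in $\phi$. Fix $p$ so large that $\min_\phi|\Psi|>0$.

*Step 2: the graph and a stable set.* Let $n$ be large and odd, and use the cyclic vertex group $\mathbb Z_{pn}\times\mathbb Z_2$. Join $(x,l)$ to $(x',l)$ when $x-x'\equiv\pm1\pmod p$, and join $(x,0)$ to $(x,1)$. This graph is connected and circulant.

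Call the $n$ vertices with given $l$ and given $x\bmod p$ a fiber. On fiber-constant configurations,

$$W=n^2(W_0+W_1/n),$$

where $W_0$ is the potential of two disjoint $p$-cycles and $W_1$ is that of the matching between them. Consider the compact tube

$$\theta(x,0)=ax+\phi_0+u_0(x),\qquad\theta(x,1)=bx+\phi_1+u_1(x),$$

where $\phi_0,\phi_1\in\mathbb T$, both $u_l$ have mean zero on $\mathbb Z_p$, and $\|u\|\le\delta$.

Since $F'(a),F'(b)<0$, for small fixed $\delta$ the function $W_0$ exceeds its constant value on $\{u=0\}$ by at least a positive multiple of $\|u\|^2$. Let $Z$ be the set of minimizers of $W$ in the tube. Comparison with $u=0$ gives $\|u\|=O(1/n)$ on $Z$. In particular, $Z$ lies in the interior of the tube.

At each point of the tube, the full gradient of $W$ is fiber-constant. On vectors $v$ with zero sum in every fiber, the Hessian form is at least $(C_1n-C_2)\|v\|^2$, with $C_1>0$ and $C_2$ independent of $n$. Indeed, the complete bipartite blocks contribute only their positive diagonal terms, and the matching has bounded norm. For large $n$, small displacements in these directions therefore strictly increase $W$. Hence $Z$ satisfies the hypothesis of Lemma 1(b).

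*Step 3: the imbalance on $Z$.* Rotate so that $\phi_0=0$, and write $\phi=\phi_1$. Let $L$ be the Laplacian of the $p$-cycle. The equilibrium equations give, uniformly on $Z$,

$$F'(a)(Lu_0)(x)=\frac{F(y_x)}n+o(1/n),\qquad F'(b)(Lu_1)(x)=-\frac{F(y_x)}n+o(1/n).$$

Multiply these by $e^{iax}$ and $e^{ibx}$, respectively, and sum over $x$. Substituting the results into

$$2p\,q=i\sum_x\big[u_0(x)e^{iax}+u_1(x)e^{i(bx+\phi)}\big]+O(n^{-2})$$

gives

$$q=-\frac{ie^{-im\phi}\Psi(\phi)}{2n}+o(1/n).$$

Thus $\min_Z|q|>0$ for large $n$, and Lemma 1(b) completes the proof. ∎

### B. An Explicit Example for the Sine

**Example 1.** Let $F=\sin$, and join vertices of $\mathbb Z_{18}$ whose difference is $\pm1,\pm2,\pm4$ or $\pm8$. With $\cos t=-2/3$, repeat the phases

$$(\theta_0,\dots,\theta_5)=(0,t,t,0,-t,-t)$$

three times. Then $q=(1+2\cos t)/3=-1/9$. We verify that this is a stable pattern.

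*A surface of critical points.* The even jumps are exactly the residues $\pm2$ modulo $6$. The torus $\Sigma=\{\theta_{k+3}=-\theta_k\text{ for all }k\}$ is the fixed set of an isometry preserving $W$. Critical points of $W|_\Sigma$ are therefore critical points of $W$. With $z_k=e^{i\theta_k}$ and $V=\cos$, expansion gives

$$W|_\Sigma=|3(z_0+z_2+z_4)+z_0z_2z_4|^2-28 .$$

The expression inside the modulus vanishes at our pattern. Its partial derivatives there are $4i$ and $i(-1\pm i\sqrt5)$, which span $\mathbb C$ over $\mathbb R$. Its zero set is thus locally a curve. Adding common rotations gives a two-dimensional manifold of critical points.

*The Hessian.* The coefficient $-\cos(\theta_j-\theta_k)$ equals $2/3$ between phases $0$ and $\pm t$. It equals $1/9$ between $t$ and $-t$, and $-1$ between equal phases. The Hessian preserves the $6$-periodic vectors and their orthogonal complement.

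On the complement, the even jumps contribute at least $3(2/3+1/9)\|u\|^2=\frac73\|u\|^2$. The edges with negative coefficient form a matching and contribute at least $-2\|u\|^2$. Hence $H$ is positive definite there.

The symmetries $k\mapsto-k$ and $k\mapsto k+3$ split the $6$-periodic vectors into four invariant subspaces:

| $(u_0,\dots,u_5)$ | $u^\top Hu$ |
|---|---|
| $(A,B,B,A,B,B)$ | $32(A-B)^2$ |
| $(A,-B,B,-A,B,-B)$ | $8(2A-B)^2$ |
| $(0,B,B,0,-B,-B)$ | $40B^2$ |
| $(0,-B,B,0,-B,B)$ | $16B^2$ |

So $H\succeq0$ and $\dim\ker H=2$, as required. By Lemma 1(a), for all positive gains an open set of initial states converges exponentially to motions with $|q|>1/10$.

**Remark 3.** Example 1 contradicts [1, Theorem 1(b)]. The proof there treats every critical phasor vector as a Laplacian eigenvector, whereas the lemma it invokes gives only the converse. The example does not affect the confinement or orbit-convergence statements of [1].

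## VII. Conclusion and Future Remarks

For the couplings of Definition 1, the worst-case imbalance of controller (1) on regular graphs is determined, within an absolute factor, by the distance $D(F)$ to the cotangent. The sine has worst case exactly $1/3$. Bounded couplings can bring this below $0.08$ but not below $1/30$. Balancing all stable patterns on all regular graphs requires the logarithmic barrier.

The exact infimum over bounded couplings remains open. Our construction uses degrees that depend on $F$, so it does not settle the problem at a fixed degree. It is also open whether the constant $\varepsilon$ in Theorem 3 can be chosen independently of the coupling. Controllers with auxiliary states or non-pairwise interactions are outside the scope of these bounds.

## Appendix: Supporting Results

**Lemma 4** (finite-dimensional case of [16, Theorem 2.1 and Remark 2.2(b)]). *Let an equilibrium of a $C^1$ vector field lie on an $m$-dimensional $C^1$ manifold of equilibria. Suppose that all but $m$ eigenvalues of its Jacobian, counted with multiplicity, have negative real part. Then it is Lyapunov stable, and each solution starting sufficiently close converges exponentially to an equilibrium on that manifold.*

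**Lemma 5** (Dawson's integral [17, Section 7.1]). *Let $\mathrm{Daw}(z)=e^{-z^2}\int_0^ze^{v^2}dv$ and*

$$\Phi(y)=\int_0^ye^{v-y}\sqrt{y/v}\,dv=2\sqrt y\,\mathrm{Daw}(\sqrt y)=1-\mathrm{Daw}'(\sqrt y).$$

*Then $\Phi(y)\to1$ as $y\to\infty$. The maximum of $\Phi$ corresponds to the inflection point $z=1.501975\ldots$, where $\mathrm{Daw}(z)=0.427686\ldots$. In particular, $\max\Phi<1.2848$.*
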